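# Exact Limits on Immobility Orders in Optimality Criteria for Convex Semi-Infinite Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Kostyukova and Tchemisova reduced optimality in a convex Semi-Infinite Programming problem to optimality in a finite problem built from derivatives at the active indices. They assumed the Mangasarian-Fromovitz condition at the immobile indices, and immobility orders not exceeding one. We determine how far the latter bound can be raised. The data are infinitely smooth, the orders are measured along regular curves, and the compact index set has dimension at least two and satisfies the Mangasarian-Fromovitz condition. In general, the bound cannot be raised at all: on the intersection of a ball and an ellipsoid in $\mathbb R^3$, order two already permits two problems that have the same derivatives of all orders at their only active index but disagree about optimality. The exact bound is three for every polytope of dimension at least three, and four for every planar or smoothly bounded index set. We also find it for all index sets with linearly independent active gradients. Up to these bounds, we prove finite optimality criteria.

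**Keywords** Convex Programming · Semi-Infinite Programming (SIP) · immobile index · immobility order · growth condition · optimality conditions

**Mathematics Subject Classification** 90C25 · 90C30 · 90C34

## 1 Introduction

A convex Semi-Infinite Programming (SIP) problem has finitely many variables and infinitely many convex constraints. When the Slater condition fails, some constraints are active at every feasible point. Their indices are called *immobile*. Differentiation with respect to the index at such points reveals further constraints on the feasible set, and the *immobility order* counts the derivatives that are forced to vanish.

For a one-dimensional index set, this idea gives optimality criteria for arbitrary finite orders [2]. It was extended to boxes and polyhedra in [3,4], and to copositive problems in [5]. In [1], Kostyukova and Tchemisova treat compact index sets defined by nonlinear inequalities. They assume the Mangasarian-Fromovitz Constraint Qualification (MFCQ) at the immobile indices and immobility orders at most one. They list orders greater than one among the open directions [1, Sect. 7].

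The one-dimensional theory suggests that higher orders merely require more derivatives. We show that this is false in every higher dimension. To each index set $T$ we attach the largest order $r(T)$ up to which the derivatives at the active indices determine optimality. For $C^\infty$ data and $T\subset\mathbb R^p$, $p\ge2$, satisfying (MFCQ), we prove that $1\le r(T)\le4$ and that all four values occur.

| Index set | $r(T)$ |
|---|---|
| a certain intersection of a ball and an ellipsoid in $\mathbb R^3$ | 1 |
| a certain semialgebraic set in $\mathbb R^3$ | 2 |
| any polytope of dimension $p\ge3$ | 3 |
| any planar set, and any set with smooth boundary | 4 |

Thus the assumption on the orders in [1] is sharp for the class of index sets considered there. In each row of the table, a finite criterion holds up to order $r(T)$. Above that order, no criterion based on derivatives at the active indices exists, whatever its form.

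Values of the order above one are not specified in [1]. We define them by means of all regular curves in $T$, in agreement with the definition given there. The negative results remain true if fewer regular curves are used.

The main work is to decide when the behaviour of a nonnegative function along regular curves controls its growth. At order two this is the classical second-order theory [6]. Without constraints, fourth-derivative tests are due to Cushing [7] and to Gortler, Holmes-Cerfon and Theran [8]. Cusps are a known obstruction in rigidity theory [9] and in several complex variables, where McNeal and Mernik [10] prove an analogous result at order four. Higher-order necessary conditions along feasible arcs are studied in [11]. To our knowledge, the constrained growth results of orders four and five proved below, and the values of $r(T)$, are new. The passage from growth to a finite problem uses Helly's theorem in the manner of [12,13].

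The paper is organized as follows. Section 2 contains the definitions and the main theorem. Section 3 studies nonnegative functions on polyhedral cones. Section 4 derives implicit and explicit criteria from a growth condition, and Section 5 verifies this condition for several classes of index sets. The examples of Section 6 show that the bounds are exact. Sections 7 and 8 contain perspectives and conclusions.

## 2 Convex SIP Problem and the Threshold of an Index Set

Consider the problem

$$\text{(SIP)}:\qquad \min_{x\in\mathbb R^n}c(x)\quad\text{s.t.}\quad f(x,t)\le0\ \ \forall t\in T:=\{t\in\mathbb R^p: g_j(t)\le0,\ j\in S\}.$$

Here $S$ is finite, $T$ is nonempty and compact, and all functions are $C^\infty$. The functions $c$ and $f(\cdot,t)$, $t\in T$, are convex, and the feasible set $X$ is nonempty. Put

$$T_a(x):=\{t\in T:f(x,t)=0\},\qquad T^*:=\bigcap_{x\in X}T_a(x),$$

$$S_a(t):=\{j\in S:g_j(t)=0\},\qquad L(t):=\{l:\nabla g_j(t)\cdot l\le0,\ j\in S_a(t)\}.$$

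The elements of $T^*$ are the immobile indices. Condition (MFCQ) holds at $t$ if some vector $d$ satisfies $\nabla g_j(t)\cdot d<0$ for all $j\in S_a(t)$. It is always assumed at the immobile indices. The letters $\kappa$ and $M$ denote positive constants that may change from line to line.

A *regular curve* at $\bar t$ is a $C^\infty$ map $\gamma:[0,\varepsilon)\to T$ with $\gamma(0)=\bar t$ and $\gamma'(0)\ne0$. Under (MFCQ), every nonzero $l\in L(\bar t)$ is the tangent of such a curve, for instance of $\bar t+sl+Ms^2d$ with $M$ large. We write $\operatorname{ord}$ for the order of vanishing at $0$.

**Definition 2.1** The immobility order of $\bar t\in T^*$ along $l\in L(\bar t)\setminus\{0\}$ is

$$q(\bar t,l):=\sup_{\gamma}\ \min_{x\in X}\ \operatorname{ord}f(x,\gamma(\cdot))-1,$$

where $\gamma$ runs over the regular curves at $\bar t$ with $\gamma'(0)=l$.

Fix a point $\tilde x$ in the relative interior of $X$, and set $\sigma(t):=-f(\tilde x,t)$.

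**Lemma 2.1** *If $x\in\mathbb R^n$ and $f(x,\cdot)\le M\sigma$ on $T$, then $|f(x,\cdot)|\le M'\sigma$ on $T$ for some $M'$. In particular,*

$$T^*=\{t\in T:\sigma(t)=0\},\qquad q(\bar t,l)+1=\sup_\gamma\operatorname{ord}(\sigma\circ\gamma).$$

*Proof.* By convexity, $\tilde x+\varepsilon(x-\tilde x)\in X$ for small $\varepsilon>0$. Hence $x$ lies in the affine hull of $X$, and $x':=\tilde x-\varepsilon(x-\tilde x)\in X$ for small $\varepsilon>0$. Since $\tilde x=(x'+\varepsilon x)/(1+\varepsilon)$, we get $-(1+\varepsilon)\sigma\le\varepsilon f(x,\cdot)$. The last assertions follow by applying this to all $x\in X$. □

In [1, Definition 2.4], the alternatives $q=0$, $q=1$ and $q>1$ are defined through $F_1(x,l):=\nabla_tf(x,\bar t)\cdot l$ and

$$F_2(x,l):=l^T\nabla_t^2f(x,\bar t)l+\max_w\{\nabla_tf(x,\bar t)\cdot w:\ \nabla g_j(\bar t)\cdot w\le-l^T\nabla^2g_j(\bar t)l,\ j\in S_a(\bar t)\}.\tag{1}$$

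There $q=0$ means that $F_1(\cdot,l)$ is negative somewhere on $X$. The value $q=1$ means that $F_1(\cdot,l)$ vanishes on $X$ and $F_2(\cdot,l)$ is negative somewhere on $X$. Finally, $q>1$ means that both vanish on $X$.

**Lemma 2.2** *These three alternatives agree with Definition 2.1.*

*Proof.* This is clear for $q=0$. Suppose that $F_1(\cdot,l)=0$ on $X$. If $\gamma$ is regular with tangent $l$, then $\gamma''(0)+Ml$ is feasible in (1) for large $M$. If $w$ is feasible in (1), then $\bar t+sl+s^2w/2+Ms^3d$ is a regular curve for large $M$. Thus $F_2(x,l)$ is the maximum of the second derivative of $f(x,\gamma(\cdot))$ at $0$ over the regular curves with tangent $l$. Now apply Lemma 2.1. □

**Definition 2.2** Consider two problems with the same $c$ and $T$, and with constraint functions $f$ and $\hat f$. They are *indistinguishable* at a common feasible point $x^0$ if they have the same active set $T_a(x^0)$ and

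$$\partial_t^\alpha f(x,t)=\partial_t^\alpha\hat f(x,t)\quad\text{for all }x\in\mathbb R^n,\ t\in T_a(x^0)\text{ and all multi-indices }\alpha.$$

An integer $r$ is *admissible* for $T$ if the following holds: whenever two problems on $T$ with all immobility orders at most $r$ are indistinguishable at $x^0$, this point is optimal in both or in neither. The *threshold* $r(T)$ is the supremum of the admissible integers.

We call $T$ *locally polyhedral* if, at each of its points, either the active gradients $\nabla g_j$ are linearly independent or all active $g_j$ are affine. Let $m(t)$ be the rank of the active gradients at $t$, and let $m:=\max_{t\in T}m(t)$.

**Theorem 2.1** *Let $p\ge2$, and let* (MFCQ) *hold at every point of $T$.*

(a) *We have $1\le r(T)\le4$.*

(b) *If $p=2$, then $r(T)=4$.*

(c) *Let $T$ be locally polyhedral. Then $r(T)=3$ if $m\ge3$, or if $m=2$ and $p\ge4$. Otherwise $r(T)=4$.*

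(d) *The sets*

$$T_1:=\{t\in\mathbb R^3:\ |t|^2-t_3\le0,\ \ |t|^2-t_3+t_2^2-t_1t_3\le0\},$$

$$T_2:=\{t\in\mathbb R^3:\ \pm(t_2^3-t_1^4)-t_3\le0,\ \ |t|^2-1\le0\}$$

*satisfy* (MFCQ) *everywhere, and $r(T_1)=1$, $r(T_2)=2$.*

*In cases* (b)–(d), *every problem with orders at most $r(T)$ satisfies the finite criterion of Theorem 4.1 with $k=r(T)+1$. The failure at order $r(T)+1$ already occurs for $n=1$ and data affine in $x$.*

The lower bounds are proved in Sections 3–5, and the upper bounds in Section 6.

## 3 Nonnegative Functions on Polyhedral Cones and Their Properties

Let $\varphi$ be a $C^\infty$ function near $\bar t\in K\subset\mathbb R^p$, with $\varphi(\bar t)=0$ and $\varphi\ge0$ on $K$. A sequence $t^i\to\bar t$ in $K\setminus\{\bar t\}$ is *$k$-flat* if $\varphi(t^i)=o(|t^i-\bar t|^k)$. A regular curve $\gamma$ in $K$ at $\bar t$ is *$k$-flat* if $\operatorname{ord}(\varphi\circ\gamma)>k$.

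**Definition 3.1** The set $K$ has property $(D_k)$ at $\bar t$ if every such $\varphi$ that has a $k$-flat sequence also has a $k$-flat curve.

This property is invariant under local diffeomorphisms. In this section, $K$ is a convex polyhedral cone, $\bar t=0$ and $k\ge2$. We denote by $\varphi_j$ the homogeneous Taylor part of $\varphi$ of degree $j$. We pass to subsequences freely, omit the index $i$, and write $l:=\lim t/|t|$. Two reductions will be used repeatedly.

**(R1) Removing the linear part.** We have $\varphi_1\ge0$ on $K$. Splitting the generators of $K$, write $t=t'+t''$ with $t'\in K_0:=K\cap\ker\varphi_1$ and $\varphi_1(t'')\ge\kappa|t''|$. Then $\varphi(t)\ge\varphi(t')+\kappa|t''|/2$ near $0$. So a $k$-flat sequence in $K$ yields one in the face $K_0$, on whose span $\varphi_1$ vanishes.

**(R2) Removing a free variable.** Let $K=K'\times\mathbb R$, with coordinates $(t',y)$, and let $\varphi_2(0,1)>0$. The equation $\partial_y\varphi=0$ has a smooth solution $y=\eta(t')$, and

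$$\varphi(t',y)\ge\varphi(t',\eta(t'))+\kappa(y-\eta(t'))^2 .$$

A $k$-flat sequence therefore projects to a $k$-flat sequence for $\varphi(t',\eta(t'))$, which is nonnegative on $K'$. A $k$-flat curve for the latter function lifts to one for $\varphi$.

**Proposition 3.1** *Every polyhedral cone has properties $(D_3)$ and $(D_4)$. For $k=3$, the curve can be taken to be a ray. For $k=4$ and $\varphi_1=0$, it can be taken in the form $sl+s^2w$ with $w\in K$.*

*Proof.* By (R1), assume that $\varphi_1=0$. Then $\varphi_2\ge0$ on $K$. For a 3-flat sequence it follows that $\varphi_2(l)=0$ and $\varphi_3(l)\le0$, so the ray through $l$ is 3-flat.

Let the sequence be 4-flat. We first put it in the form

$$t=a_1v_1+\dots+a_\nu v_\nu,\qquad a_j>0,\quad a_{j+1}=o(a_j),\tag{2}$$

with fixed linearly independent vectors $v_j\in K$ and $v_1=l$. By Carathéodory's theorem, we may assume that the sequence lies in one simplicial subcone. Subtract from $t$ the largest multiple $a_1l$ that leaves it in this subcone. The remainder is $o(a_1)$ and lies, along a subsequence, in a fixed facet that does not contain $l$. Repeating this with the remainder gives (2). Put $s:=a_1$.

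Let $A$ be the symmetric bilinear form of $\varphi_2$. Let $h\ge1$ be the largest index such that $\varphi_2$ vanishes on the span of $v_1,\dots,v_h$. Write $t=z+y$, where $z$ is the sum of the first $h$ terms of (2). For $i\le h$, the vector $v_i$ minimizes $\varphi_2$ on $K$, so $A(v_i,v_j)\ge0$ for all $j$.

If $h<\nu$, then either $\varphi_2(v_{h+1})>0$, or $A(v_i,v_{h+1})>0$ for some $i\le h$. In both cases (2) gives

$$\varphi_2(t)=2A(z,y)+\varphi_2(y)\ge\kappa|y|^2 .$$

This also holds if $h=\nu$, since then $y=0$. Now $\varphi(t)=\varphi(z)+\varphi_2(t)+O(s^2|y|)$ and $\varphi(z)\ge0$. Hence $y=O(s^2)$, and we may assume that $y/s^2\to w\in K$. Consequently,

$$\varphi(t)=2A(z,y)+\varphi_3(z)+s^4\big[\varphi_2(w)+\nabla\varphi_3(l)\cdot w+\varphi_4(l)\big]+o(s^4).$$

The first term is nonnegative. So is the second, because $\varphi_2$ vanishes on the ray through $z$. Therefore the bracket is nonpositive, and the first two terms are $O(s^4)$. Dividing them by $s^3$ gives $A(l,w)=\varphi_3(l)=0$.

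Thus $\varphi(sl+s^2w)$ equals $s^4$ times the bracket, plus $O(s^5)$. Being nonnegative, it is $O(s^5)$. □

**Corollary 3.1** *If $\varphi_1=0$ and a 5-flat sequence has a direction $l$ with $-l\in K$, then there is a 5-flat curve.*

*Proof.* The parabola of Proposition 3.1 lies in $K$ for both signs of $s$. So the order of $\varphi$ along it cannot equal five. □

**Proposition 3.2** *Spaces and half-spaces have property $(D_5)$.*

*Proof.* We use induction on $p$; the case $p=1$ is clear. A space is the union of two half-spaces, so let $K=\{t_1\ge0\}$. By (R1), (R2) and the induction hypothesis, we may assume that $\varphi_1=0$ and that $\varphi_2$ vanishes on $\{t_1=0\}$. Since $\varphi_2\ge0$, it is a multiple of $t_1^2$. By Corollary 3.1, we may assume that $l_1>0$. Then $\varphi_2(l)=0$ gives $\varphi_2=0$.

The odd form $\varphi_3$ is now nonnegative on $K$. Hence $\varphi_3=t_1B(t)$, where $B$ is a positive semidefinite quadratic form, and $l\in N:=\ker B$. Since $l_1>0$, we can choose a complement $U$ of $N$ inside $\{t_1=0\}$. Write $t=z+u$ with $z\in N$, $u\in U$, and put $s:=|t|$. Then $z\in K$, $u=o(s)$, and

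$$\varphi(t)=z_1B(u)+\varphi_4(z)+s^3(\nabla\varphi_4(l)+o(1))\cdot u+s^5\varphi_5(l)+o(s^5).$$

We have $\varphi_4\ge0$ on $N\cap K$, since $\varphi_3$ vanishes there. It follows that $u=O(s^2)$ and $\varphi_4(l)=0$. A limit $w$ of $u/s^2$ satisfies

$$l_1B(w)+\nabla\varphi_4(l)\cdot w+\varphi_5(l)\le0 .$$

The left side is the coefficient of $s^5$ in $\varphi(sl+s^2w)$, and the lower coefficients vanish. So this parabola is 5-flat. □

**Proposition 3.3** *The quadrant $\mathbb R_+^2$ and the wedge $\mathbb R_+^2\times\mathbb R$ have property $(D_5)$.*

*Proof.* We treat the quadrant first and the wedge second, by the same argument. The free coordinate is called $y$; it is absent for the quadrant.

*Step 1: normalization.* The nonzero proper faces of $K$ are covered by Proposition 3.2, so (R1) allows us to assume that $\varphi_1=0$. For the wedge, (R2) and the quadrant case allow us to assume that $\varphi_2$ vanishes on the edge. Being nonnegative on $K$, it is then independent of $y$. By Corollary 3.1, we may assume that $l$ is not on the edge.

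If $l$ is interior, cut $K$ along the span of $l$ and the edge (along $l$ for the quadrant), and keep a piece that contains a subsequence. After a linear change of coordinates,

$$K=\{(s,u,y):s\ge0,\ u\ge0\},\qquad l=(1,0,0),\qquad\varphi_2=\beta su+\alpha u^2,\quad\alpha,\beta\ge0 .$$

Along the sequence, $v:=(u,y)=o(s)$.

*Step 2: the case $\varphi_2\ne0$.* If $\beta>0$, then $\partial_u\varphi>0$ between $(s,0,y)$ and $(s,u,y)$. Thus $(s,0,y)$ is a 5-flat sequence in a proper face.

Let $\beta=0<\alpha$. Near $0$, the function $\varphi$ is strongly convex in $u$, with a smooth unconstrained minimizer $\eta(s,y)=O(s^2+y^2)$. Let $\eta_2$ be the quadratic part of $\eta$.

Suppose that $\eta_2\le0$ along the sequence. The minimizer over $u\ge0$ is then $\max\{\eta,0\}=O(s^3)$. Hence $\varphi(s,0,y)\le\varphi(s,u,y)+O(s^6)$, and we pass to a face again.

Otherwise, we may assume that the points $(s,y)$ lie in a closed sector $\Sigma\subset\{|y|\le s\}$ on which $\eta_2\ge0$. For the quadrant, $\Sigma$ is a ray. For large $M$, we have $\eta+Ms^3\ge0$ on $\Sigma$ near $0$. The function

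$$\varphi(s,\eta+Ms^3,y)=\varphi(s,\eta,y)+O(s^6)$$

is nonnegative on $\Sigma$ and has a 5-flat sequence there. Property $(D_5)$ is already known for $\Sigma$, and the resulting curve lifts to $K$.

*Step 3: the case $\varphi_2=0$.* In this step we regard a function on the quadrant as a function on the wedge that does not depend on $y$. The curves obtained below project to regular curves in the quadrant.

We have $\varphi_3\ge0$ on $K$, and hence $\varphi_3(l)=\varphi_4(l)=0$. Therefore

$$\varphi_3=\beta' s^2u+sB(v)+uR(v),$$

with $\beta'\ge0$ and quadratic forms $B$, $R$. If $\beta'>0$, we pass to the face $u=0$ of the original cone as in Step 2. So let $\beta'=0$. Then both $B$ and $R$ are positive semidefinite.

Put $\delta=(\delta_1,\delta_2):=\nabla_v\varphi_4(l)$ and $e:=\varphi_5(l)$. Along the sequence, $\varphi=\varphi_3+\varphi_4+es^5+o(s^5)$. We shall prove that

$$\varphi_3+\varphi_4\ge(1+o(1))\,sB(v')+s^3(\delta+o(1))\cdot v'+o(s^5),\tag{3}$$

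where $v'$ is one of $v$, $(0,y)$, $(u,0)$, $0$, and $B$ is positive definite on the corresponding subspace. This suffices. Indeed, (3) gives $v'=O(s^2)$, and a limit $w$ of $v'/s^2$ satisfies $B(w)+\delta\cdot w+e\le0$. So the parabola $(s,s^2w)$ is 5-flat.

We need two facts:

$$B(0,1)=0\ \Rightarrow\ \varphi_4(s,0,y)\ge0\quad\text{for all }s\ge0,\ y\in\mathbb R,\tag{4}$$

$$B(1,0)=0\ \Rightarrow\ \tfrac12R(1,0)u^3+\varphi_4(s,u,0)\ge-Ms^6\quad\text{for }0\le u\le s.\tag{5}$$

Fact (4) holds because $\varphi_3$ then vanishes on the face $u=0$. If $R(1,0)=0$, the same argument on $\{y=0\}$ proves (5). If $R(1,0)>0$, then $\varphi(s,\lambda s^2,0)=(\lambda\delta_1+e)s^5+O(s^6)$ for every $\lambda\ge0$, which forces $\delta_1\ge0$. Thus $\varphi_4(s,u,0)\ge-Ms^2u^2$, and minimization over $u\ge0$ gives (5).

Below we use the shears $y\mapsto y-\lambda u$, which preserve all our normalizations.

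(i) *$B$ is positive definite.* Then (3) holds with $v'=v$.

(ii) *$B$ has rank one and $B(0,1)>0$.* After a shear, $B$ is a positive multiple of $y^2$. We have

$$uR(v)\ge\tfrac12R(1,0)u^3-R(0,1)uy^2,\qquad\varphi_4=\varphi_4(s,u,0)+s^3(\delta_2+o(1))y .$$

By (5), inequality (3) holds with $v'=(0,y)$.

(iii) *$B$ is a positive multiple of $u^2$.* We have $\varphi_4=\varphi_4(s,0,y)+s^3(\delta_1+o(1))u$. By (4), inequality (3) holds with $v'=(u,0)$.

(iv) *$B=0$.* We take $v'=0$. If $R=0$, then $\varphi_4\ge0$ on $K$. If $R(0,1)>0$, a shear gives $R=\rho y^2+R(1,0)u^2$ with $\rho>0$. By (4) and (5),

$$\varphi_3+\varphi_4=\big[R(1,0)u^3+\varphi_4(s,u,0)\big]+\varphi_4(s,0,y)+u\big[\rho y^2+O(s^2|y|)\big]\ge-Ms^6-Ms^4u,$$

which proves (3).

It remains to consider $B=0$ and $R=\rho u^2$ with $\rho>0$. With $\theta:=y/s$, write

$$\varphi_4=s^4a(\theta)+s^3u\,b(\theta)+O(s^2u^2).$$

Here $a$ and $b$ are polynomials, $\deg a\le4$, $a(0)=0$, and $a\ge0$ by (4). It is enough to show that $s^4a+s^3ub\ge-Ms^2u^2$ along a subsequence, since $\rho u^3-Ms^2u^2\ge-M's^6$.

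This is clear if $b(\theta)\ge0$ along a subsequence. Otherwise, let $j:=\operatorname{ord}b<\infty$. If $\operatorname{ord}a\le2j$, then $a\ge\kappa\theta^{2j}$ and $|b|\le M|\theta|^j$ near $0$, and completing the square gives the estimate.

Finally, $\operatorname{ord}a>2j$ is impossible. If $j=0$, then $b(0)<0$, and we put $\theta(s):=0$. If $j\ge1$, then $a=O(\theta^{4j})$, because $\operatorname{ord}a\in\{2,4,\infty\}$; we put $\theta(s):=\pm s^{1/(4j)}$, with the sign for which $b<0$. In both cases,

$$\varphi\big(s,s^{17/10},s\theta(s)\big)=s^{47/10}b(\theta(s))+O(s^5)\le-\kappa s^{99/20}+O(s^5)<0$$

for small $s>0$. This contradicts $\varphi\ge0$. □

## 4 Optimality Conditions for Problems with Higher Immobility Orders

In this section we work under the growth condition

$$(G_k):\qquad T^*\text{ is finite, and }\ \sigma(t)\ge\kappa\operatorname{dist}(t,T^*)^k\ \text{ on }T .$$

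It is regarded as satisfied when $T^*=\emptyset$.

**Lemma 4.1** *If $T$ has property $(D_k)$ at every immobile index and all immobility orders are at most $k-1$, then $(G_k)$ holds.*

*Proof.* By Lemma 2.1, $\sigma$ has no $k$-flat curve at $\bar t\in T^*$. Hence it has no $k$-flat sequence, that is, $\sigma(t)\ge\kappa|t-\bar t|^k$ for $t\in T$ near $\bar t$. Compactness of $T$ completes the proof. □

### 4.1 Implicit Optimality Criterion

Assume $(G_k)$. Choose a linear space $W$ of polynomials that contains exactly one element with any prescribed derivatives of orders $0,\dots,k$ at the points of $T^*$. If $T^*=\emptyset$, take $W=\{0\}$. Let $P_x\in W$ interpolate $f(x,\cdot)$ in this sense. For a linear functional $\ell\in W^*$, the function $\ell(P_x)$ is a fixed linear combination of the derivatives $\partial_t^\alpha f(x,t)$ with $t\in T^*$ and $|\alpha|\le k$.

Define the subspace

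$$V:=\{P\in W:\ |P|\le M\sigma\text{ on }T\text{ for some }M\}.$$

Let $E_1,\dots,E_N$ be a basis of its annihilator, and let $\Pi$ be a linear projection of $W$ onto $V$. The functionals

$$e_t(P):=(\Pi P)(t)/\sigma(t),\qquad t\in T\setminus T^*,$$

form a bounded set. Let $\Lambda$ be the set of their cluster points as $t$ approaches $T^*$.

For instance, let $T=[0,1]^2$, $\sigma=t_1^3+t_1t_2+t_2^2$, and let $W$ consist of the polynomials of degree at most $k=3$. The $E_\nu$ can be taken to be the coefficients of $1,t_1,t_2,t_1^2$. On $V$, the elements of $\Lambda$ are the convex combinations of the coefficients of $t_1^3$ and $t_1t_2$, and those of the coefficients of $t_1t_2$ and $t_2^2$.

**Theorem 4.1** [Implicit optimality criterion] *Let $(G_k)$ hold. A point $x^0\in X$ is optimal in* (SIP) *if and only if there exist*

$$\ell_1,\dots,\ell_a\in\Lambda\ \text{ with }\ \ell_i(P_{x^0})=0,\qquad t^1,\dots,t^b\in T_a(x^0)\setminus T^*,\qquad a+b\le n,\tag{6}$$

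*such that $x^0$ is optimal in the finite problem*

$$\min c(x)\quad\text{s.t.}\quad E_\nu(P_x)=0\ \ (\nu\le N),\qquad\ell_i(P_x)\le0\ \ (i\le a),\qquad f(x,t^j)\le0\ \ (j\le b).\tag{7}$$

*The equalities in* (7) *define a closed convex set $Q$. The inequality constraints are convex on $Q$ and are strict at $\tilde x\in Q$.*

*Proof.* By Taylor's formula and $(G_k)$, the function

$$\omega(x,t):=\big(f(x,t)-P_x(t)\big)/\sigma(t),$$

extended by zero for $t\in T^*$, is continuous on $\mathbb R^n\times T$. Together with Lemma 2.1, this gives

$$Q=\{x:P_x\in V\}=\{x:\ f(x,\cdot)\le M\sigma\text{ on }T\text{ for some }M\}.\tag{8}$$

The first description shows that $Q$ is closed. The second shows that it is convex and contains $X$.

Let $\Theta$ be the closure of $\{(t,e_t):t\in T\setminus T^*\}$ in $T\times W^*$. It is compact. For $\theta=(t,\ell)\in\Theta$, put $G(x,\theta):=\ell(P_x)+\omega(x,t)$; this function is continuous. For $x\in Q$, it equals $f(x,t)/\sigma(t)$ if $t\notin T^*$, and it equals $\ell(P_x)$ with $\ell\in\Lambda$ if $t\in T^*$. By density, $G(\cdot,\theta)$ is convex on $Q$, $G(\tilde x,\theta)=-1$, and

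$$X=\{x\in Q:\ G(x,\theta)\le0\ \ \forall\theta\in\Theta\}.$$

This proves the last assertions. It also proves sufficiency, because $X$ is contained in the feasible set of (7).

Now let $x^0$ be optimal. For $\mu\in\mathbb N$, put $Q_\mu:=\{x\in Q:|x-x^0|\le\mu\}$. The compact convex sets

$$\{x\in Q_\mu:c(x)\le c(x^0)-1/\mu\},\qquad\{x\in Q_\mu:G(x,\theta)\le0\},\quad\theta\in\Theta,$$

have no common point. By Helly's theorem, at most $n+1$ of them have no common point. The first set is among these, because all the others contain $x^0$. Let $\theta_1^\mu,\dots,\theta_n^\mu$ label the remaining ones, with repetitions allowed. Along a subsequence, $\theta_i^\mu\to\theta_i$.

Suppose that $z\in Q$ satisfies $c(z)<c(x^0)$ and $G(z,\theta_i)\le0$ for all $i$. Moving $z$ slightly towards $\tilde x$ makes all these inequalities strict. Then $z$ belongs to all the chosen sets for large $\mu$ in the subsequence, a contradiction.

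Thus $x^0$ minimizes $c$ on $\{x\in Q:G(x,\theta_i)\le0,\ i\le n\}$. By convexity, the constraints that are inactive at $x^0$ can be removed. This gives (6) and (7). □

**Corollary 4.1** *If $T$ has property $(D_k)$ at every point, then $r(T)\ge k-1$.*

*Proof.* Let two problems with orders at most $k-1$ be indistinguishable at $x^0$, and let $x^0$ be optimal for $f$. Lemma 4.1 and Theorem 4.1 provide a problem (7) solved by $x^0$.

Let $z$ be feasible for $\hat f$. For $t\in T$ near $T^*$,

$$f(z,t)\le f(z,t)-\hat f(z,t)\le M\operatorname{dist}(t,T^*)^{k+1}=o(\sigma(t)).$$

Hence $z\in Q$ by (8), and $\ell(P_z)\le0$ for all $\ell\in\Lambda$. Moreover, $f(z,t^j)=\hat f(z,t^j)\le0$. So $z$ is feasible in (7), and $c(z)\ge c(x^0)$. □

### 4.2 Explicit Optimality Criterion

As in [1, Theorem 4.4], a constant rank assumption turns the criterion into a multiplier rule. The assumption is automatic when $f$ is affine in $x$.

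**Theorem 4.2** [Explicit optimality criterion] *Let $(G_k)$ hold, and let the gradients $\nabla_xE_\nu(P_x)$, $\nu\le N$, have constant rank near $x^0\in X$. Then $x^0$ is optimal if and only if there exist data* (6) *and numbers $\lambda_\nu\in\mathbb R$, $\mu_i\ge0$, $\xi_j\ge0$ such that*

$$\nabla_x\Big[c(x)+\sum_\nu\lambda_\nu E_\nu(P_x)+\sum_i\mu_i\ell_i(P_x)+\sum_j\xi_jf(x,t^j)\Big]_{x=x^0}=0 .$$

*Proof.* The inequalities in (7) are convex on $Q$ and have a Slater point in $Q$. Hence $x^0$ solves (7) if and only if it minimizes $c+\sum\mu_i\ell_i(P_x)+\sum\xi_jf(x,t^j)$ on $Q$ for some $\mu_i,\xi_j\ge0$. This function is convex on $Q$, so minimality means that its negative gradient lies in the normal cone of $Q$ at $x^0$. By the constant rank theorem, $Q$ is a manifold near $x^0$, and this cone is the span of the gradients of the $E_\nu(P_x)$. □

## 5 Special Cases

We now verify $(D_k)$ for the index sets in Theorem 2.1. By Lemma 4.1 and Corollary 4.1, this proves all its lower bounds and its assertion about the finite criterion. To apply Theorems 4.1 and 4.2 to a single problem, the geometric assumptions below are needed only at its immobile indices.

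**Case 1. General index sets: property $(D_2)$**

This is the classical second-order argument. Let (MFCQ) hold at $\bar t$, and let $\varphi$ have a 2-flat sequence with direction $l$. Then $l\in L(\bar t)$ and $\nabla\varphi(\bar t)\cdot l=0$.

Suppose that there is no 2-flat curve. By the proof of Lemma 2.2, the quantity (1) for $-\varphi$ is negative. Linear programming duality gives numbers $y_j\ge0$, $j\in S_a(\bar t)$, such that $\varphi+\sum y_jg_j$ has zero gradient at $\bar t$ and a positive second derivative along $l$. Since $\varphi\ge\varphi+\sum y_jg_j$ on $T$, the sequence cannot be 2-flat, a contradiction.

**Case 2. Locally polyhedral index sets: properties $(D_4)$ and $(D_5)$**

Near $t$, the set $T$ is diffeomorphic to $L(t)$. By (MFCQ), this cone has the form $K'\times\mathbb R^{p-m(t)}$, where $K'$ is a pointed polyhedral cone of dimension $m(t)$. Proposition 3.1 gives $(D_3)$ and $(D_4)$. Propositions 3.2 and 3.3 give $(D_5)$ when $m(t)\le1$, and when $m(t)=2$ and $p\le3$.

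**Case 3. Planar index sets: property $(D_5)$**

Points without active constraints are covered by Proposition 3.2. At any other point, (MFCQ) gives local coordinates in which $T=\{t_2\ge\max_j\eta_j(t_1)\}$, with smooth $\eta_j$ vanishing at $0$. After a reflection, we may assume that a given 5-flat sequence lies in $\{t_1\ge0\}$.

Among the Taylor polynomials of degree five of the $\eta_j$, take the one that is largest for small $t_1\ge0$. Adding $Ms^6$ with $s=t_1$ and $M$ large, we obtain a polynomial $\eta$ such that

$$0\le\eta-\max_j\eta_j\le M't_1^6\quad\text{for small }t_1\ge0 .$$

Replacing $t_2$ by $\max\{t_2,\eta(t_1)\}$ keeps the sequence 5-flat. It now lies in $\{t_1\ge0,\ t_2\ge\eta(t_1)\}$. Near $0$, this set is contained in $T$ and is diffeomorphic to a quadrant, so Proposition 3.3 applies.

**Case 4. The set $T_2$: property $(D_3)$**

Put $h:=t_2^3-t_1^4$, $g_{1,2}:=\pm h-t_3$ and $g_3:=|t|^2-1$. At $t\ne0$, the active gradients are independent. Indeed, if $g_1=g_2=0$, then $(t_1,t_2)\ne0$, so $\nabla h\ne0$. Moreover, the vector $\zeta:=(3t_1,4t_2,12t_3)$ satisfies $\zeta\cdot\nabla g_{1,2}=12g_{1,2}$ and $\zeta\cdot\nabla g_3>0$. Thus Case 2 applies away from the origin.

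At the origin, (MFCQ) holds with $d=e_3$, and $\varphi_1=\alpha t_3$ with $\alpha\ge0$. Near $0$, the points of $T_2$ are $t=z+|h(z)|e_3$ with $z_3\ge0$, and

$$\varphi(t)=\alpha z_3+\varphi_2(z)+\big[\varphi_3(z)+\alpha|z_2|^3\big]+O(|z|^4).$$

If $\alpha=0$, then $\varphi_2\ge0$. If $\alpha>0$, then $\alpha z_3+\varphi_2(z)\ge\varphi_2(z_1,z_2,0)\ge0$ near $0$. In either case, the direction $l$ of a 3-flat sequence satisfies $\alpha l_3=\varphi_2(l)=0$, and the bracket is nonpositive at $l$. The curve $sl+|h(sl)|e_3$ is polynomial for small $s\ge0$, and it is 3-flat.

## 6 Examples

All upper bounds in Theorem 2.1 come from one construction.

**Proposition 6.1** *Let $\varphi$ be smooth near $\bar t\in T$ and nonnegative on $T$. Suppose that $\bar t$ is a non-isolated zero of $\varphi|_T$, and that $\operatorname{ord}(\varphi\circ\gamma)\le k$ for every regular curve $\gamma$ at $\bar t$. Then there are two problems on $T$, with $n=1$, $c(x)=x$ and constraints affine in $x$, such that:*

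1. *both have $T^*=T_a(0)=\{\bar t\}$ and the same immobility orders, all at most $k-1$;*
2. *they are indistinguishable at $x^0=0$, and their constraints coincide outside any prescribed neighbourhood of $\bar t$;*
3. *the point $x^0=0$ is optimal in the first problem but not in the second.*

*In particular, $r(T)\le k-2$.*

*Proof.* After multiplication by a cutoff function, $\varphi$ is defined on $\mathbb R^p$ and is nonnegative on all of $T$. Let $\psi(t):=\exp(-|t-\bar t|^{-2})$, with $\psi(\bar t):=0$. Let $\chi$ be a smooth function with values in $[0,1]$ that vanishes near $\bar t$ and equals one outside the prescribed neighbourhood. Put

$$f(x,t):=-\varphi-\psi^2-x\psi,\qquad\hat f(x,t):=-\varphi-\psi^2-x\chi\psi .\tag{9}$$

Statements 1 and 2 hold because $\psi$ is positive away from $\bar t$ and all its derivatives vanish at $\bar t$.

At a zero $t\ne\bar t$ of $\varphi$, the first constraint reads $x\ge-\psi(t)$. Letting $t\to\bar t$ shows that $X=[0,\infty)$. On the other hand, $\psi\ge\varepsilon>0$ on the support of $\chi$, so $x=-\varepsilon$ is feasible in the second problem. □

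In the first problem, $c'(0)=1$, whereas all derivatives $\partial_x\partial_t^\alpha f(0,\bar t)$ vanish. So every multiplier rule formed from these derivatives, with a nonzero multiplier of the cost, fails at the optimal point.

**Example 6.1 (A ball and an ellipsoid).** The two functions $g_1,g_2$ that define $T_1$ are strictly convex quadratics, and both are negative at $(0,0,1/2)$. Hence (MFCQ) holds everywhere. Take $\bar t=0$ and $\varphi:=-g_1-g_2$, which equals $|g_1|+|g_2|$ on $T_1$. This function vanishes at the points

$$(\tau^2,\tau^3,\tau^4)/(1+\tau^2+\tau^4)\in T_1 .$$

Suppose that a regular curve with tangent $l$ is 3-flat. Along it, both $g_1$ and $g_2-g_1$ are $o(s^3)$. Thus

$$t_3=|l|^2s^2+O(s^3),\qquad t_2^2-t_1t_3=o(s^3).$$

The first relation gives $l_3=0$. The coefficient of $s^2$ in the second gives $l_2=0$, and the coefficient of $s^3$ then gives $l_1|l|^2=0$. Hence $l=0$, a contradiction. Therefore $r(T_1)\le1$: *the bound on the immobility orders in* [1] *cannot be raised from one to two.*

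Restricting the data to polynomials does not restore a criterion of bounded order. In (9), take $\psi=|t|^{2N}$ with $N\ge2$, and $\chi=0$. The two polynomial problems have immobility orders at most two and the same $t$-derivatives at $0$ up to order $2N-1$. Their feasible sets are $[0,\infty)$ and $\mathbb R$.

**Example 6.2 (The set $T_2$).** The function $\varphi:=t_3$ vanishes at $(\tau^3,\tau^4,0)$, and $\varphi\ge|t_2^3-t_1^4|$ on $T_2$. Its order along a regular curve is one if $l_3\ne0$, at most three if $l_2\ne0$, and at most four otherwise. Hence $r(T_2)\le2$.

**Example 6.3 (Interior points).** Under (MFCQ), $T$ has an interior point. In coordinates centred there, take the standard cusp function

$$\varphi:=(t_2^2-t_1^3)^2+\sum_{j\ge3}t_j^2 .$$

It vanishes at $(\tau^2,\tau^3,0,\dots,0)$ and has order at most six along every regular curve. Hence $r(T)\le4$ for all $p\ge2$.

At corners, the order six can be lowered to five. Put

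$$\Phi(t_1,t_2,t_3):=t_1^5+t_1t_2^3+t_3^3-3t_1^2t_2t_3+(t_2^2-t_1t_3)^2 .$$

The first four terms form the classical element that separates the symbolic square from the ordinary square of the ideal of the curve $(\tau^3,\tau^4,\tau^5)$; see [14]. Here we use its sign.

**Lemma 6.1** *The polynomial $\Phi$ is nonnegative on $\mathbb R_+^3$ and vanishes at $(\tau^3,\tau^4,\tau^5)$. Along any smooth curve that starts at $0$ with tangent $l\in\mathbb R_+^3\setminus\{0\}$, it has order at most five and a positive leading coefficient.*

*Proof.* Nonnegativity follows from the arithmetic-geometric mean inequality for the first three terms. The vanishing is checked by substitution. If $l_3>0$, the leading term along the curve is $l_3^3s^3$. If $l_3=0<l_2$, it is $(l_1l_2^3+l_2^4)s^4$. If $l_2=l_3=0$, then $t_2,t_3=O(s^2)$, and the leading term is $l_1^5s^5$. □

**Example 6.4 (Locally polyhedral sets with $m\ge3$).** Near a point with $m(\bar t)=m$, choose coordinates $(z,y)$ in which $T=K'\times\mathbb R^{p-m}$, with $K'$ pointed. Let $F$ be a three-dimensional face of $K'$. Let $\lambda$ be a linear form that is nonnegative on $K'$ and vanishes there exactly on $F$.

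Fix an extreme ray of $F$. Choose linear forms $\pi_2,\pi_3\ge0$ on $F$ that define the two facets of $F$ containing this ray, and a linear form $\pi_1$ that is positive on $F\setminus\{0\}$. The map $\pi=(\pi_1,\pi_2,\pi_3)$ sends $F$ injectively into $\mathbb R_+^3$. Its image contains all points of $\mathbb R_+^3$ whose direction is close enough to the first axis, in particular $(\tau^3,\tau^4,\tau^5)$ for small $\tau>0$. Hence $0$ is a non-isolated zero of

$$\varphi(z,y):=\Phi(\pi(z))+\lambda(z)+|y|^2 .$$

As in (R1), each $z\in K'$ lies within distance $M\lambda(z)$ of some $z'\in F$. Since $\nabla\Phi(0)=0$, we have near $0$

$$\varphi\ge\Phi(\pi(z'))+\lambda(z)/2+|y|^2\ge0 .$$

Along a 5-flat curve, $\lambda$ and $|y|^2$ would be $o(s^5)$. Its tangent would then lie in $F\times\{0\}$, and $\Phi\circ\pi$ would be $o(s^5)$, contrary to Lemma 6.1. Hence $r(T)\le3$.

**Example 6.5 (Locally polyhedral sets with $m=2$ and $p\ge4$).** Choose local coordinates in which $T=\{t_1\ge0,\ t_3\ge0\}$. Put

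$$\Psi:=\Phi(t_1,t_2,t_3)+(t_1t_2-t_4^2)^2,\qquad\varphi:=\Psi+\sum_{j\ge5}t_j^2 .$$

For $t_2\ge0$, Lemma 6.1 gives $\Psi\ge0$. For $t_2<0$, put $a:=t_1t_2\le0$ and $b:=t_2^2-t_1t_3$. Since $t_1t_2^3=ab+t_1^2t_2t_3$,

$$\Psi\ge t_1^5+t_3^3-2t_1^2t_2t_3+(a^2+ab+b^2)\ge0 .$$

The function $\varphi$ vanishes at $(\tau^6,\tau^8,\tau^{10},\tau^7,0,\dots,0)$.

Consider a regular curve with tangent $l$. If $l_j\ne0$ for some $j\ge5$, then $\varphi$ has order two along it. Otherwise, it suffices to bound the order of $\Psi$.

- If $l_3>0$, the order is three.
- If $l_3=0$ and $(l_2,l_4)\ne0$, the coefficient of $s^4$ is $l_1l_2^3+l_2^4+(l_1l_2-l_4^2)^2$. This is positive for $l_2\ge0$, and at least $l_2^2(l_1^2+l_1l_2+l_2^2)>0$ for $l_2<0$.
- If $l_2=l_3=l_4=0$, then $\Psi=l_1^5s^5+O(s^6)$ with $l_1>0$.

Hence $r(T)\le3$. This completes the proof of Theorem 2.1. □

**Remark 6.1** On polyhedral index sets, immobility orders may also be measured along rays only, as in [3,4]. With this convention, the threshold equals two for every polytope of dimension $p\ge2$. Indeed, the statement about rays in Proposition 3.1 shows that orders at most two imply $(G_3)$, so Theorem 4.1 and the proof of Corollary 4.1 apply. Conversely, $(t_2-t_1^2)^2+\sum_{j\ge3}t_j^2$ has a non-isolated zero and order at most four along every ray. Construction (9) at an interior point therefore excludes order three.

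## 7 Perspectives

Theorem 2.1 does not give the value of $r(T)$ for every set with $p\ge3$ that satisfies (MFCQ) but is not locally polyhedral. The sets $T_1$ and $T_2$ suggest that this value depends on the singularities along which mutually tangent constraints intersect. A formula in these terms would complete the classification.

The pairs in Proposition 6.1 use non-analytic functions. For polynomial data, Example 6.1 shows that the necessary number of derivatives cannot be bounded in terms of $n$, $T$ and the immobility orders. We have not determined how it grows with the degree.

Theorem 4.1 is valid for every $k$. Hence a theory of higher orders can be based on the growth exponent of $\sigma$. Above the thresholds found here, regular curves no longer control this exponent.

## 8 Conclusions

For $C^\infty$ convex SIP problems whose index sets satisfy (MFCQ), the restriction of [1] to immobility orders at most one is sharp, even for a single decision variable and an index set bounded by two convex quadrics. With orders measured along regular curves, the restriction can be relaxed to exactly three for polytopes of dimension at least three. It can be relaxed to exactly four for planar sets and for smoothly bounded sets of dimension at least two. Up to these bounds, optimality is equivalent to optimality in a finite problem with at most $n$ inequalities. Beyond them, it is not determined by the derivatives of all orders at the active indices.

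## References

1. Kostyukova O.I., Tchemisova T.V.: Optimality Conditions for Convex Semi-Infinite Programming Problems with Finitely Representable Compact Index Sets. J. Optim. Theory Appl. 175, 76–103 (2017)
2. Kostyukova O.I., Tchemisova T.V., Yermalinskaya S.A.: Convex Semi-Infinite Programming: Implicit Optimality Criterion Based on the Concept of Immobile Indices. J. Optim. Theory Appl. 145, 325–342 (2010)
3. Kostyukova O.I., Tchemisova T.V.: Implicit Optimality Criterion for Convex SIP Problem with Box Constrained Index Set. TOP 20, 475–502 (2012)
4. Kostyukova O.I., Tchemisova T.V.: On a Constructive Approach to Optimality Conditions for Convex SIP Problems with Polyhedral Index Sets. Optimization 63, 67–91 (2014)
5. Kostyukova O.I., Tchemisova T.V., Dudina O.S.: Immobile Indices and CQ-Free Optimality Criteria for Linear Copositive Programming Problems. Set-Valued Var. Anal. 28, 89–107 (2020)
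6. Bonnans J.F., Shapiro A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
7. Cushing J.M.: Extremal Tests for Scalar Functions of Several Real Variables at Degenerate Critical Points. Aequationes Math. 13, 89–96 (1975)
8. Gortler S.J., Holmes-Cerfon M., Theran L.: Higher Order Rigidity and Energy. arXiv:2506.03108 (2025)
9. Connelly R., Servatius H.: Higher-Order Rigidity: What Is the Proper Definition? Discrete Comput. Geom. 11, 193–200 (1994)
10. McNeal J.D., Mernik L.: Regular versus Singular Order of Contact on Pseudoconvex Hypersurfaces. arXiv:1708.02673 (2017)
11. Cartis C., Gould N.I.M., Toint Ph.L.: Optimality of Orders One to Three and Beyond: Characterization and Evaluation Complexity in Constrained Nonconvex Optimization. arXiv:1705.07285 (2017)
12. Levin V.L.: Application of E. Helly's Theorem to Convex Programming, Problems of Best Approximation and Related Questions. Math. USSR Sbornik 8, 235–247 (1969)
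13. Borwein J.M.: Direct Theorems in Semi-Infinite Convex Programming. Math. Programming 21, 301–318 (1981)
14. Northcott D.G.: Ideal Theory. Cambridge University Press, Cambridge (1953)
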